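\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\setlist{noitemsep,topsep=2pt}

\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\nind}{\not\!\perp\!\!\!\perp}
\newcommand{\z}{\mathbf{Z}}
\newcommand{\hz}{\widehat{\mathbf{Z}}}
\newcommand{\hb}{\widehat{\mathbf{B}}}
\newcommand{\hw}{\widehat{\mathbf{W}}}
\newcommand{\obs}{\mathbf{O}}
\newcommand{\pp}{\mathbf{P}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\cde}{\mathbf{A}_{\mathrm{DE}}}

\title{A Short Correctness Proof for Local Discovery of\\ Direct Discrimination, with a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

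\begin{document}
\maketitle

\begin{abstract}
Whether a protected attribute acts directly on an outcome can be decided without learning a whole causal graph. The LD3 algorithm of Maasch et al.\ approaches this task with linearly many conditional independence tests. Its main theorem asserts that it labels variables correctly, decides whether the direct edge exists, and returns a valid adjustment set. The published proof relies on an eight-class taxonomy of variables and on results from an earlier paper. We derive the correctness of the outputs from one observation about the last edge of a path, without the taxonomy. A second elementary lemma accounts for the labels. The theorem as printed is false: on a four-variable model, the final test reports direct discrimination where there is none. We prove the guarantee for the outputs under the original assumptions, with that test's conditioning set corrected, and determine exactly when the printed test fails. We also show that two claims about the labels need qualification, and prove them in sharp form.
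\end{abstract}

\section{Introduction}

In causal fairness analysis, direct discrimination means that a protected attribute $X$ is a parent of an outcome $Y$ \citep{plecko2024}. Since the causal graph is seldom known, one would like to test for this edge from data. \citet{maasch2025} introduced \emph{local discovery for direct discrimination} (LD3) for this purpose. They assume that $Y$ has no observed descendants and no unobserved parents. Their Theorem~1 then gives three asymptotic guarantees: correct partition labels, a correct decision on the edge $X\to Y$, and a valid adjustment set for the weighted controlled direct effect.

Their proof follows the labels. It takes the correctness of three screening tests from \citet{maasch2024}, and then examines which of eight classes of variables can survive each stage or point into $Y$. Further proofs treat latent variables and, in four parts, the validity of the adjustment set.

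The outputs can be understood without any labels. The screening tests never discard a parent of $Y$. Moreover, a test of a variable against $Y$ detects parenthood exactly, provided that it conditions on all the other parents. It is therefore enough to check that each later test does so. Every one of them does except the last, and that test is in fact incorrect.

\paragraph{Contributions}
\begin{enumerate}
\item \textbf{A one-lemma proof for the outputs.} Recovery of the parents, correctness of the repaired edge test, and validity of the adjustment set all follow from Lemma~\ref{lem:last} (Theorem~\ref{thm:main}). Latent variables need no separate treatment.
\item \textbf{A direct proof for the labels.} Lemma~\ref{lem:one} replaces the results imported from earlier work and shows what each screening test selects (Theorem~\ref{thm:labels}).
\item \textbf{The limits of the printed statement.} We characterize the failures of the printed edge test (Theorem~\ref{thm:printed}). Wherever we prove less than was originally claimed, Section~\ref{sec:counter} gives a counterexample to the original claim.
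\end{enumerate}

\section{Preliminaries}

We work with a structural causal model on a finite directed acyclic graph (DAG). Each vertex satisfies $V=f_V(pa(V),U_V)$ with mutually independent noise terms, so hidden common causes appear as latent vertices. The observed vertices are $X$, $Y$, and a set $\z$ of further variables. Write
\[
\obs=\{X\}\cup\z,\qquad \pp=pa(Y)\setminus\{X\}.
\]
Each vertex counts as its own ancestor and descendant, and paths do not repeat vertices. A path is \emph{active given} $\T$ if none of its interior non-colliders lies in $\T$ and each of its colliders has a descendant in $\T$. Otherwise $\T$ \emph{blocks} it.

A \emph{trek} is a path without colliders. It has the form $A\leftarrow\cdots\leftarrow R\to\cdots\to B$, where the \emph{top} $R$ may be an endpoint. It is \emph{into} $B$ if its last edge points at $B$. Two distinct vertices are joined by a trek exactly when they have a common ancestor.

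\subsection{Direct Discrimination and Valid Adjustment}

\begin{definition}[Structural direct criterion, \citealp{plecko2024}]
The SDC equals $1$ if $X\in pa(Y)$ and $0$ otherwise.
\end{definition}

A \emph{mediator} is an interior vertex of a directed path from $X$ to $Y$. A \emph{backdoor path} from $V$ is a path whose first edge points at $V$. Let $\mathbf{M}'$ be the set of mediators in $\pp$, and let $Y_{x,\mathbf{m}'}$ be the outcome under $do(x,\mathbf{m}')$. The \emph{weighted controlled direct effect} (WCDE) is the average of $\mathbb{E}[Y_{x,\mathbf{m}'}-Y_{x^*,\mathbf{m}'}]$ over the marginal law of $\mathbf{M}'$.

\begin{definition}[Valid adjustment set, \citealp{maasch2025}, Definitions 5 and 7]\label{def:vas}
A set $\mathbf{A}\subseteq\z$ is a \emph{valid adjustment set} (VAS) for the WCDE if
\begin{enumerate}
\item $\mathbf{A}$ blocks every backdoor path from $X$ to $Y$, and every directed path from $X$ to $Y$ through a mediator;
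\item for each mediator $M$, the set $(\mathbf{A}\cup\{X\})\setminus\{M\}$ blocks every backdoor path from $M$ to $Y$.
\end{enumerate}
\end{definition}

\subsection{Causal Partitions}

LD3 names its intermediate sets after the classes $\z_1,\dots,\z_8$ of \citet{maasch2024}, which are defined by the treks joining a variable to $X$ and $Y$. Multiple subscripts denote unions. When no member of $\obs$ descends from $Y$, the class $\z_6$ is empty and the other definitions group as in Table~\ref{tab:partitions}. The only further part of the definitions that we need is that $\z_2$ (colliders), unlike $\z_1$ (confounders) and $\z_3$ (mediators), contains no ancestor of $Y$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & No trek to $Y$ avoids $X$ & Some trek to $Y$ avoids $X$\\
\midrule
No trek to $X$ & $\z_8$ & $\z_4$\\
Some trek to $X$ & $\z_{5,7}$ & $\z_{1,2,3}$\\
\bottomrule
\end{tabular}
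\caption{The classes of \citet{maasch2024} when $Y$ has no descendant in $\obs$.}
\label{tab:partitions}
\end{table}

\section{Correctness of Local Discovery for Direct Discrimination}

Algorithm~\ref{alg} is LD3 with its original line numbers. We write $\hb$ for the estimate of $\z_{1,3}\cap pa(Y)$ and $\hw$ for the estimate of $\z_4\cap pa(Y)$. There is one change: \textbf{Line 12 conditions on $\cde=\hb\cup\hw$, whereas the printed version conditions on $\hb$ alone.} The number of conditional independence (CI) tests is the same.

\begin{algorithm}[t]
\caption{LD3 \citep{maasch2025}, with Line 12 corrected}\label{alg}
\begin{algorithmic}[1]
\STATE $\z'\gets\z$; all sets with a hat start empty
\FOR{$Z\in\z'$}
\STATE \textbf{if} $Z\ind X$ and $Z\ind Y$ \textbf{then} add $Z$ to $\hz_8$
\STATE \textbf{if} $Z\nind Y$ and $Z\ind Y\mid X$ \textbf{then} add $Z$ to $\hz_{5,7}$
\STATE \textbf{if} $Z\ind X$ and $Z\nind X\mid Y$ \textbf{then} add $Z$ to $\hz_4$
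\ENDFOR
\STATE $\z'\gets\z'\setminus(\hz_8\cup\hz_{5,7}\cup\hz_4)$
\FOR{$Z\in\z'$}
\STATE \textbf{if} $Z\nind Y\mid(\{X\}\cup\hz_4\cup\z')\setminus\{Z\}$ \textbf{then} add $Z$ to $\hb$
\ENDFOR
\FOR{$Z\in\hz_4$}
\STATE \textbf{if} $Z\nind Y\mid(\{X\}\cup\hz_4\cup\hb)\setminus\{Z\}$ \textbf{then} add $Z$ to $\hw$
\ENDFOR
\STATE $\cde\gets\hb\cup\hw$
\STATE \textbf{if} $X\ind Y\mid\cde$ \textbf{then} $SDC\gets0$
\STATE \textbf{else} $SDC\gets1$
\RETURN $\cde$, $SDC$
\end{algorithmic}
\end{algorithm}

\paragraph{Sufficient Conditions}
Our hypotheses are those of \citet{maasch2025}. The causal Markov and faithfulness conditions hold, so two observed variables are dependent given an observed set $\T$ exactly when some path between them is active given $\T$. In addition:
\begin{enumerate}[label=A\arabic*]
\item No member of $\obs$ is a descendant of $Y$.\label{a1}
\item $pa(Y)\subseteq\obs$.\label{a2}
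\end{enumerate}
We state the theorems for exact answers to the CI queries. The asymptotic versions follow for any consistent test, meaning one whose error probability on each fixed query tends to zero. Indeed, the exact run makes a fixed finite list of queries, so by a union bound the empirical run coincides with it with probability tending to one.

\begin{theorem}[Outputs]\label{thm:main}
Under \ref{a1} and \ref{a2}, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\hb=\pp\setminus\hz_4$ and $\hw=\pp\cap\hz_4$. Hence $\cde=pa(Y)\setminus\{X\}$.
\item The returned SDC is correct.
\item $\cde$ is a VAS for the WCDE.
\end{enumerate}
\end{theorem}

\noindent\textit{Intuition.}\; An active path can reach $Y$ only through a parent that has not been conditioned on. If the tested variable is the only possible such parent, dependence means that there is an edge. The proofs of all three theorems are in Appendix~\ref{app}.

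\begin{remark}[What the proof uses]
Parts (i) and (iii) do not involve Line 12, so they hold for LD3 as printed. The proof uses faithfulness only for edges into $Y$, and it remains valid if Line 5 selects an arbitrary subset of $\z$. Latent vertices outside $pa(Y)$ are unrestricted, which covers Theorem~2 of \citet{maasch2025}.
\end{remark}

\begin{remark}[Identification]
The original theorem takes identifiability of the WCDE by adjustment as a hypothesis. For $\cde$, the usual positivity condition suffices. Put $\mathbf{S}=\pp\setminus\mathbf{M}'$. No member of $\mathbf{S}$ descends from $X$, hence none descends from $\mathbf{M}'$, and so $Y_{x,\mathbf{m}'}$ is a function of $(\mathbf{S},U_Y)$. Since $U_Y$ is independent of the non-descendants $(X,\mathbf{M}',\mathbf{S})$ of $Y$, we get $Y_{x,\mathbf{m}'}\ind(X,\mathbf{M}')\mid\mathbf{S}$. This implies both conditions in Definition~5 of \citet{maasch2025}. For integrable $Y$, positivity then gives $\mathbb{E}[Y_{x,\mathbf{m}'}]=\mathbb{E}\big[\mathbb{E}[Y\mid x,\mathbf{m}',\mathbf{S}]\big]$, from which their WCDE formula follows by averaging over $\mathbf{m}'$.
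\end{remark}

\subsection{The Partition Labels}

\begin{theorem}[Labels]\label{thm:labels}
Under \ref{a1} and \ref{a2}, $\hz_8=\z_8$. If $X\ind Y$, then $\hz_4=\hz_{5,7}=\emptyset$. If $X\nind Y$, then:
\begin{enumerate}[label=(\roman*)]
\item $\hz_4=\z_4$, $\;\hb=\z_{1,3}\cap pa(Y)$, and $\hw=\z_4\cap pa(Y)$.
\item $\hz_{5,7}\subseteq\z_{5,7}$, and a variable $Z\in\z_{5,7}$ is missed exactly when $Z$ and $Y$ both have treks into $X$. In particular, none is missed if $X$ and $Y$ are unconfounded.
\end{enumerate}
\end{theorem}

Table~1 of \citet{maasch2025} describes $\z_4$ by the condition tested in Line 5. Under that description $\hz_4=\z_4$ holds by definition. Part (i) shows that the two descriptions agree when $X\nind Y$.

\subsection{The Printed Test for the SDC}

\begin{theorem}[Printed Line 12]\label{thm:printed}
Under \ref{a1} and \ref{a2}, the test of $X\ind Y\mid\hb$ gives the wrong SDC if and only if $X\notin pa(Y)$ and $X\nind W\mid\hb$ for some $W\in\hw$.
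\end{theorem}

Thus the printed test never misses a direct edge, and it is correct whenever $\hw$ is empty.

\section{Related Works}

\paragraph{Learning the Parents of a Target}
The tools used here are classical. Lemma~\ref{lem:last} is the standard argument that the parents of a vertex separate it from its other non-descendants \citep{pearl1988,spirtes2000}. Testing each candidate given all remaining candidates is the idea behind the shrinking phase of Grow--Shrink \citep{margaritis1999} and behind total conditioning \citep{pellet2008}. The closest setting is that of \citet{chen2024}, whose predictive graphs amount to \ref{a1} and \ref{a2}. They identify direct causes by conditioning on all other features, and they also study faithfulness restricted to the direct causes. Defining direct effects by fixing the other parents of $Y$ is due to Pearl \citep[see][]{pearl2001}, and \citet{loranchet2025} learn these parents locally under causal sufficiency. Our contribution is to show that this line of reasoning alone accounts for the outputs of LD3.

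\paragraph{Conditioning on Colliders}
Lemma~\ref{lem:one} uses the path splicing familiar from weak transitivity of $d$-separation \citep{pearl1988,guo2022}. The failure of the printed Line 12 is an instance of the well-known bias from conditioning on a mediator but not on a cause it shares with the outcome \citep{robins1992,cole2002}. \citet[Remark 3]{maasch2025} guard against this bias in their adjustment set, though not in their SDC test. \citet{schubert2025} give failure cases for other local methods, including that of \citet{maasch2024}. We know of no earlier report of the error in Line 12.

\section{Counterexamples}\label{sec:counter}

All three examples satisfy \ref{a1} and \ref{a2} and have no latent vertices. In the last two, take any faithful distribution; every DAG has one \citep{meek1995}.

\paragraph{Line 12 Must Be Changed}
Let $X,W,U_M,U_Y$ be independent standard normal variables, and set
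\[
M=X+W+U_M,\qquad Y=M+2W+U_Y .
\]
The true SDC is $0$. In the order $(X,W,M,Y)$, the covariance matrix and its inverse are
\[
\Sigma=\begin{pmatrix}1&0&1&1\\0&1&1&3\\1&1&3&5\\1&3&5&12\end{pmatrix},\qquad
\Sigma^{-1}=\begin{pmatrix}2&1&-1&0\\1&6&1&-2\\-1&1&2&-1\\0&-2&-1&1\end{pmatrix}.
\]
The twelve quantities $\Sigma_{ab}\Sigma_{cc}-\Sigma_{ac}\Sigma_{bc}$, for $a<b$ and $c\notin\{a,b\}$, are
\[
-1,\,-3,\,1,\,7,\,1,\,-2,\,1,\,-3,\,3,\,4,\,4,\,2 .
\]
So the only independences between two variables are $X\ind W$ and $X\ind Y\mid\{M,W\}$. Both are $d$-separations, and the model is faithful. LD3 finds $\hb=\{M\}$ and $\hw=\{W\}$. But
\[
\operatorname{Cov}(X,Y\mid M)=1-\tfrac53\ne0,
\]
so the printed test returns $1$. The last step of the published proof infers $d$-separation from the blocking of all confounding and mediating paths. It overlooks the path $X\to M\leftarrow W\to Y$, which conditioning on $M$ opens. Since $W$ does not descend from $X$, the restriction on post-treatment confounding in Remark~1 of \citet{maasch2025} does not exclude this model.

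\paragraph{The Parent Labels Need $X\nind Y$}
Let $W\to Y$ be the only edge, with $X$ isolated. Then $W$ passes none of Lines 3--5, and Line 8 places it in $\hb$. It is thus labeled a confounder or mediator, although it is neither.

\paragraph{Line 4 Need Not Find All of $\z_7$}
The published proof states that Line 4 always finds all of $\z_7$, the descendants of $X$ in $\z_{5,7}$. Take the path $Z\leftarrow L\to X\leftarrow C\to Y$ together with the edge $X\to Z$. The only trek from $Z$ to $Y$ passes through $X$, so $Z\in\z_7$. The displayed path is active given $X$, so Line 4 misses $Z$.

\section{Conclusion}

LD3 recovers the parents of the outcome because it never discards one and tests each remaining candidate given all the other parents. Applying the same rule to the protected attribute makes the SDC test correct, with no additional tests or assumptions. The two qualifications on the labels do not affect the outputs.

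\paragraph{Limitations and Future Directions}
Our correction concerns the published pseudocode and proof. We have not examined the accompanying software, and we draw no conclusion about the reported experiments. The guarantees are asymptotic, and the larger conditioning set in Line 12 may cost power in finite samples. Finally, evaluating the WCDE formula requires the split of $\cde$ into $\mathbf{M}'$ and $\mathbf{S}$, which LD3 does not supply.

\appendix

\section{Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:main} (Outputs)}

\begin{lemma}\label{lem:last}
Assume \ref{a1}. Let $V$ be a non-descendant of $Y$, observed or not, and let $\T\subseteq\obs\setminus\{V\}$. Every path from $V$ to $Y$ that is active given $\T$ ends with an edge $W\to Y$ where $W\notin\T$. If $pa(Y)\subseteq\T\cup\{V\}$, such a path must be the single edge $V\to Y$.
\end{lemma}

\begin{proof}
Suppose the last edge points away from $Y$. Follow the path from $Y$ for as long as the edges point forward. We cannot reach $V$, so we stop at a collider. This collider descends from $Y$ and has a descendant in $\T$, contrary to \ref{a1}. Hence the last edge is $W\to Y$. The vertex $W$ is either $V$ or an interior non-collider, so $W\notin\T$. If $pa(Y)\subseteq\T\cup\{V\}$, this forces $W=V$.
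\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
An edge cannot be blocked, so a parent of $Y$ is dependent on $Y$ given any set. Together with Lemma~\ref{lem:last}, this gives the following rule for $V\in\obs$ and $\T\subseteq\obs\setminus\{V\}$:
\begin{equation}\label{eq:rule}
\text{if } pa(Y)\subseteq\T\cup\{V\},\quad\text{then}\quad V\nind Y\mid\T\iff V\in pa(Y).
\end{equation}

(i) Lines 3 and 4 each require an independence from $Y$, so they select no parent. By \ref{a2}, therefore, $pa(Y)\subseteq\{X\}\cup\hz_4\cup\z'$ after Line 6. Rule \eqref{eq:rule} applies to Line 8 and gives $\hb=\pp\setminus\hz_4$. Now $pa(Y)\subseteq\{X\}\cup\hz_4\cup\hb$, so it applies to Line 10 and gives $\hw=\pp\cap\hz_4$.

(ii) Apply \eqref{eq:rule} with $V=X$ and $\T=\cde=\pp$.

(iii) Let $V$ be $X$ or a mediator. By Lemma~\ref{lem:last}, the set $(\pp\cup\{X\})\setminus\{V\}$ blocks every path from $V$ to $Y$ other than the edge $V\to Y$. That edge is neither a backdoor path nor a path through a mediator, so Definition~\ref{def:vas} is satisfied.
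\end{proof}

\subsection{Proof of Theorem \ref{thm:labels} (Labels)}

\begin{lemma}\label{lem:one}
For distinct observed $A,B,C$, we have $A\nind B\mid C$ if and only if some trek between $A$ and $B$ avoids $C$, or both $A$ and $B$ have treks into $C$.
\end{lemma}

\begin{proof}
A trek between $A$ and $B$ is active given $C$ exactly when it avoids $C$. If an active path has a collider, follow it from $A$ to the first collider, and continue along a directed path to $C$. After erasing any loop, this is a trek from $A$ into $C$. The same construction works from $B$.

Conversely, take treks from $A$ and from $B$ into $C$. Follow the first until it meets the second, at $D$ say, and then follow the second back to $B$. On the resulting path, only $D$ can be a collider or equal $C$. If $D$ is not a collider, then $D\neq C$, since both treks point into $C$. If $D$ is a collider, the first trek is directed from $D$ onward, so $C$ descends from $D$. In both cases the path is active given $C$.
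\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:labels}]
\emph{Lines 3 and 5.} These tests and the classes $\z_8,\z_4$ all require $Z\ind X$, so assume it. No trek from $Z$ then meets $X$. Hence $Z\in\z_8$ if $Z\ind Y$, and $Z\in\z_4$ otherwise, which gives $\hz_8=\z_8$. By \ref{a1}, every trek from $\obs$ to $Y$ is into $Y$. Lemma~\ref{lem:one} with $C=Y$ therefore says that $Z\nind X\mid Y$ exactly when $Z\nind Y$ and $X\nind Y$. So $\hz_4=\z_4$ if $X\nind Y$, and $\hz_4=\emptyset$ otherwise.

\emph{Lines 8 and 10.} A variable $Z\in\pp$ has the trek $Z\to Y$ and is not in $\z_2$, so it lies in $\z_4$ or in $\z_{1,3}$. Part (i) now follows from Theorem~\ref{thm:main}(i).

\emph{Line 4.} If $Z$ is selected, it has a trek to $Y$, and every such trek passes through $X$. Thus $Z\in\z_{5,7}$ and $X\nind Y$. Conversely, let $Z\in\z_{5,7}$ and $X\nind Y$, so that both $Z$ and $Y$ have treks to $X$. Apply Lemma~\ref{lem:one} with $C=X$. If both have treks into $X$, then $Z\nind Y\mid X$ and $Z$ is missed. Otherwise $Z\ind Y\mid X$, and one of the two treks is directed out of $X$. The top of the other is then a common ancestor of $Z$ and $Y$. So $Z\nind Y$, and $Z$ is selected.
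\end{proof}

\subsection{Proof of Theorem \ref{thm:printed} (Printed Line 12)}

\begin{proof}
If $X\in pa(Y)$, the test correctly returns $1$. Suppose $X\notin pa(Y)$, so that the test errs exactly when some path from $X$ to $Y$ is active given $\hb$. By Lemma~\ref{lem:last}, such a path ends with $W\to Y$ for some $W\in\pp\setminus\hb=\hw$. Deleting this edge shows that $X\nind W\mid\hb$. Conversely, take a path from $X$ to some $W\in\hw$ that is active given $\hb$. If it meets $Y$, cut it there. If not, append the edge $W\to Y$, which makes $W$ a non-collider outside $\hb$. Either way we obtain an active path from $X$ to $Y$.
\end{proof}

\end{document}
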